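# Pandora's box with unknown sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner can buy random rewards from $K$ sources with different prices. It decides where to draw and when to stop, and it keeps the best reward minus its expenses. Weitzman's rule is optimal when the reward distributions are known. Motivated by inference with several language models, Kalayci, Raman and Dughmi asked whether an adaptive algorithm can route its queries when they are not. We answer this question for a single search with no prior data, under a semi-parametric tail condition that allows bounded, exponential and heavy tails. We give an algorithm, RebateSearch, and a matching lower bound. Together they determine the minimax regret for small prices up to a constant factor, including its dependence on every price and all logarithmic terms. We also show that routing is harder than stopping: with one source, the relative regret is the square of its value with two.

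## 1 Introduction

A common way to improve the answer of a language model is to generate many candidates, score them, and return the best. Each candidate has a price, and there are often several models to choose from. A cheap model that is occasionally excellent may be a better purchase than an expensive one that is reliably good. Which model is best depends on the prompt, so the score distributions have to be learned *during the search*.

With known distributions, this is *Pandora's box problem* [22]. Every source has a *reservation value*, the level above which its expected excess equals its price. The optimal rule draws from the source with the largest reservation value until a reward reaches that value. Kalayci, Raman and Dughmi [12] studied one source with an unknown distribution and left open the *routing* of queries among several.

The difficulty is that the reservation value depends only on the part of the distribution above it, and a good rule stops on its first observation there. The learner must therefore compare the sources in a region where it has almost no data. Some assumption on the tails is unavoidable (Proposition 1). We use a second order condition from extreme value theory.

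Under this condition we find the minimax regret against Weitzman's rule. For example, for exponential sources with means at most $a$ and small prices $c_1,\dots,c_K$, our regret is at most a constant times
$$\Big(a\sum_k c_k\log^2(ea/c_k)\Big)^{1/2}.$$
This is optimal for $K\ge2$ if the sources may also be shifted. The general result needs no parametric form, and the learner need not know whether the tails are light or heavy.

## 2 Learning model for costly search

Source $k\le K$ has a known price $c_k>0$ and an unknown distribution $P_k$ with finite mean. At time $t$ the learner chooses a source $I_t$, pays $c_{I_t}$, and sees a fresh reward $X_t\sim P_{I_t}$. At a stopping time $\tau\ge1$ it receives $M_\tau=\max_{t\le\tau}X_t$. We write $T_k$ for the number of draws from source $k$.

Let $\pi_k(x)=\mathbb E_{X\sim P_k}(X-x)_+$. This function is convex, and strictly decreasing where it is positive. The reservation value $z_k$ solves $\pi_k(z_k)=c_k$. Weitzman's rule earns $z^*=\max_kz_k$ in expectation.

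**Definition 1.** The *regret* of a policy is
$$R=z^*-\mathbb E[M_\tau]+\mathbb E\Big[\sum_{t\le\tau}c_{I_t}\Big].$$
We set $R=\infty$ if the expected expense is infinite.

For $K=1$ this is the additive sub-optimality gap of [12].

## 3 Second order generalized Pareto distributions

For a distribution $P$ that is bounded below, let $Q(s)=\inf\{x:P(X>x)\le e^{-s}\}$ and $Q(0)=Q(0+)$. If $E$ is standard exponential, then $Q(E)\sim P$. Put
$$h_\gamma(t)=\int_0^te^{\gamma v}\,dv .$$
The *generalized Pareto* distribution with shape $\gamma$ and scale $\sigma$ has $Q(s)=Q(0)+\sigma h_\gamma(s)$. It is bounded for $\gamma<0$, exponential for $\gamma=0$, and heavy-tailed for $\gamma>0$.

Fix an interval $\Gamma=[\gamma_0,\gamma_1]\subset(-\frac12,1)$, an exponent $\beta\in(0,\infty]$ and a constant $B>0$. Let $\eta(s)=e^{-\beta s}$, with $\eta\equiv0$ if $\beta=\infty$.

**Definition 2.** $P$ is *second order generalized Pareto* with parameters $\gamma\in\Gamma$ and $\sigma>0$ if, for all $s\ge0$ and $t\in[0,1]$,
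$$\big|Q(s+t)-Q(s)-\sigma e^{\gamma s}h_\gamma(t)\big|\le B\sigma e^{\gamma s}\eta(s).$$

This is a non-asymptotic form of the usual second order condition [6]. It is invariant under shifts and allows atoms. For suitable $(\Gamma,\beta,B)$ it covers the exponential laws, the nonnegative finite-mean laws of Hall and Welsh [11] (such as Pareto, Fréchet and Burr), and the beta laws with second parameter above 2.

For a source with price $c$, define
$$N=\Big(\frac{\sigma}{(1-\gamma)c}\Big)^{1/(1-\gamma)},\qquad L=\log N .$$
If the law is exactly generalized Pareto and $N\ge1$, then $z=Q(L)$ and Weitzman's rule makes $N$ draws on average. We therefore call $cN$ the *nominal expense* of the source. For an exponential source it is the mean.

For $a\ge\max_kc_k$, let $\mathcal P(a)$ be the set of instances in which every source satisfies Definition 2 and has nominal expense at most $a$. Shapes, scales and locations may differ between sources. The number $a$ plays the role of the horizon in a bandit problem. The minimax regret is $R^*(a)=\inf_{\text{policies}}\sup_{\mathcal P(a)}R$.

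Throughout, $C$ denotes a large constant that depends only on $(\Gamma,\beta,B)$ and may change at each occurrence. Subscripts such as $C_p$ mark an additional dependence.

## 4 Related work

Search with one unknown distribution goes back to the Bayesian model of Rothschild [21]. For one exponential source, Martinsek [18] gave rules whose regret vanishes with the price. The closest work is [12], which stops when the best reward exceeds an upper confidence bound on the reservation value. For one exponential source, it bounds the regret on a high-probability event by the mean times logarithmic factors. It gives no guarantee for several sources. Stopping with one unknown distribution and a fixed horizon is studied in [10, 13].

A different line of work learns Pandora's box over many repetitions of the search [8, 9], including for cascades of language models [3]. Fisch et al. [7] apply Pandora's box to routing with costly value estimates. In our problem the distributions are learned within a single search.

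In *extreme bandits* [4, 5, 1], the goal is the largest of a fixed number of rewards, with no prices and no stopping. The technique of making an extrapolated tail optimistic, under a second order condition with a known exponent, is due to Carpentier and Valko [4]. Their bound concerns a fixed set of heavy-tailed arms as the horizon grows, whereas ours is uniform over instances with arbitrarily close sources. Nishihara et al. [19] proved an impossibility result for extreme bandits with unrestricted distributions, and Proposition 1 is in the same spirit. Li et al. [17] extrapolate reward tails to allocate a fixed inference budget.

We use several other known ideas: the estimator of Pickands [20], the exchange of prices for excess rewards [14], a bonus that stops decreasing at a target sample size as in MOSS [2], and lower bounds that alter a distribution only beyond a high threshold [11]. The way extrapolation amplifies estimation error is known asymptotically for extreme quantiles [6, Chapter 4]. We prove the finite-sample version that we need.

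## 5 RebateSearch

We begin with an identity, in the style of [14], that describes what any policy loses. It needs no tail assumption.

**Lemma 1.** *Let $V_0=z^*$ and $V_t=\max(M_t,z^*)$. Every policy with finite expected expense satisfies*
$$R=\mathbb E(z^*-M_\tau)_++\mathbb E\sum_{t\le\tau}\big(c_{I_t}-\pi_{I_t}(V_{t-1})\big),$$
*and every term is nonnegative.*

*Proof.* We have $V_t-V_{t-1}=(X_t-V_{t-1})_+$ and $M_\tau=V_\tau-(z^*-M_\tau)_+$. Sum the increments and condition each one on the past. Nonnegativity follows from $V_{t-1}\ge z_k$ for all $k$. ∎

**The index.** Our algorithm fits a tail to each source and computes its reservation value at a reduced price $ce^{-b}$. We call $b\in[0,\frac14]$ the *rebate*. It provides optimism on the source's own scale.

Given $n$ rewards from the source, let $s=\log n/(2\beta+1)$. For $i=0,1,2$, let $q_i$ be the $\lceil ne^{-s-i}\rceil$-th largest reward. If $q_0<q_1<q_2$, set
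$$\hat\gamma=\operatorname{proj}_\Gamma\log\frac{q_2-q_1}{q_1-q_0},\qquad\hat\sigma=\frac{q_1-q_0}{h_{\hat\gamma}(1)},\qquad\hat d=\frac1{1-\hat\gamma}\log\frac{\hat\sigma e^{-s}}{(1-\hat\gamma)ce^{-b}} .$$
Otherwise set $\hat d=-\infty$. If $\hat d>0$, the source is *open* and its index is $U=q_0+\hat\sigma h_{\hat\gamma}(\hat d)$. Otherwise it is *closed* and $U=q_0$, a reward already in hand.

> **Algorithm 1: RebateSearch**
>
> **Input:** $\Gamma$, $\beta$, initial sample sizes $m_k$, rebates $b_k(\cdot)$.
>
> **Initialize:** draw $m_k$ rewards from each source $k$ and compute $U_k$ with rebate $b_k(m_k)$.
>
> **Repeat:**
> 1. Choose $k\in\arg\max_jU_j$. If source $k$ is closed, stop.
> 2. Draw $X$ from source $k$. If $X\ge U_k$, stop.
> 3. If source $k$ now has $n=2^jm_k$ rewards for an integer $j$, recompute $U_k$ with rebate $b_k(n)$.
>
> **Output:** the best reward seen.

**The rate.** Let $g=\max(0,-\gamma_0)$ and $\kappa=\mathbf 1\{\gamma_0<\gamma_1\}$. Define
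$$\rho=\frac{\beta}{2\beta+1},\qquad r=\frac{\beta+g}{2\beta+1},\qquad w(d)=\begin{cases}e^{gd}&\gamma_0<0,\\(1+d)^{1+\kappa}&\gamma_0=0,\\(1+d)^{\kappa}&\gamma_0>0,\end{cases}$$
with $\rho=r=\frac12$ if $\beta=\infty$. Note that $g<r\le\frac12$. Put
$$\Lambda_k=w\big(\log(a/c_k)\big),\qquad\varepsilon=\varepsilon(a)=\Big(\frac1a\sum_kc_k\Lambda_k^{1/r}\Big)^r,\qquad n_k=\Big(\frac{\Lambda_k}{\varepsilon}\Big)^{1/r}.$$
We will see that $n$ draws from source $k$ give relative accuracy $\Lambda_kn^{-r}$. Thus $n_k$ draws give accuracy $\varepsilon$, and
$$\sum_kc_kn_k=a.\tag{1}$$

**Theorem 1.** *There are constants $\varepsilon_0>0$ and $C$, depending only on $(\Gamma,\beta,B)$, such that for all $K\ge2$, all prices and all $a$ with $\varepsilon\le\varepsilon_0$,*
$$a\varepsilon/C\le R^*(a)\le Ca\varepsilon .$$
*RebateSearch attains the upper bound with $m_k=\lceil\varepsilon n_k\rceil$ and $b_k(n)=\varepsilon\max(1,n_k/n)^{3/4}$.*

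For equal prices $c$, Theorem 1 gives the following rates.

| Tails | $\Gamma$ | Order of $R^*(a)/a$ |
|---|---|---|
| exponential type | $\{0\}$ | $(Kc/a)^\rho\log(a/c)$ |
| heavy, unknown shape | $0<\gamma_0<\gamma_1$ | $(Kc/a)^\rho\log(a/c)$ |
| exponential or heavy | $0=\gamma_0<\gamma_1$ | $(Kc/a)^\rho\log^2(a/c)$ |
| possibly bounded | $\gamma_0<0$ | $K^r(c/a)^{(1+2\gamma_0)\rho}$ |

The last exponent of $c/a$ tends to zero as $\gamma_0\downarrow-\frac12$, which explains the restriction on $\Gamma$. With one source there is nothing to route, and the rate is squared.

**Theorem 2.** *If $K=1$, $\beta<\infty$ and $\varepsilon\le\varepsilon_0$, then $a\varepsilon^2/C\le R^*(a)\le Ca\varepsilon^2$. RebateSearch attains the upper bound with $m_1=\lceil\varepsilon^2a/c_1\rceil$ and no rebate.*

The tuning in Theorem 1 uses $a$, but a guess that is too small by a polynomial factor is enough.

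**Corollary 1.** *Let $a_0\ge\max_kc_k$, with $\varepsilon(a_0)$ below a sufficiently small constant. One policy, which uses $a_0$ but not $a$, has regret at most $C_H\,a\,\varepsilon(a)$ on $\mathcal P(a)$ for all $H\ge1$ and all $a\ge a_0$ such that $a/\min_kc_k\le\varepsilon(a_0)^{-H}$.*

Without a tail condition, the regret does not vanish with the price, even for monotone hazard rates.

**Proposition 1.** *Let $K\ge2$ and let all prices equal $c\le a/\sqrt K$. Suppose that one unknown source is exponential with mean $a$, and that the others follow the same law capped at $y=a\log(a/(c\sqrt K))$. Every policy has regret at least $(a\log K)/16$ on one of these $K$ instances.*

**Remark 1.** The algorithm uses $\Gamma$ and $\beta$, but not $B$. We do not treat adaptation to $\beta$. Definition 2 also excludes tails that approach their limit only logarithmically, such as Gaussian tails.

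## 6 Analysis

This section proves Theorem 1. *Step 1* controls the index of one source. *Step 2* splits the regret into an underestimation term and a loss for each draw. *Step 3* bounds the expense, which takes the place of a fixed horizon. *Step 4* combines these into the upper bound, and *Step 5* proves the lower bound. We drop the subscript $k$ when discussing one source.

**Step 1: Accuracy of the index.** Consider a source that satisfies Definition 2, with $cN\le a$.

**Lemma 2** (proved in Appendix A). *For all $s,t\ge0$:*

- *(a) $|Q(s+t)-Q(s)-\sigma e^{\gamma s}h_\gamma(t)|\le C\eta(s)\sigma e^{\gamma s}h_\gamma(t+1)$.*
- *(b) $\big|\pi(Q(s))/(ce^{(1-\gamma)(L-s)})-1\big|\le C\eta(s)$.*
- *(c) If $\pi(x)\ge c/2$, then $P(X>x)\ge e^{-L_+}/C\ge c/(Ca)$.*
- *(d) $z-Q(0)\le Ca\Lambda$.*

**Lemma 3** (proved in Appendix B). *Let $U$ be computed from $n$ rewards with rebate $b$. There is a random variable $\xi\ge0$, with $\|\xi\|_p\le C_p\Lambda n^{-r}$ for every $p\ge1$, such that:*

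- *(a) If $\xi\le1$, then $\pi(U)\le ce^{\xi-b}$. If the source is also open, then $\pi(U)\ge ce^{-\xi-b}$.*
- *(b) $z-U\le Ca\xi$.*
- *(c) Let $b=0$ and $\xi\le1$. If the source is open, then $L>s-1$ and $\eta(s)\le\xi$. If it is closed, then $L\le s+1$.*

Two consequences are
$$(z-U)_+\le Ca\,\xi\,\mathbf 1\{\xi>b\},\qquad c-\pi(U)\le c(b+\xi)\ \text{ for an open source.}\tag{2}$$
For the first, $\xi\le b$ gives $\pi(U)\le c$ and hence $U\ge z$. The second follows from (a) when $\xi\le1$ and is trivial otherwise.

Generate an infinite stream of rewards for each source in advance. Then the index $U_{k,j}$ and the error $\xi_{k,j}$ based on the first $2^jm_k$ rewards are defined for all $j\ge0$. *Epoch $(k,j)$* consists of the draws from source $k$ made with index $U_{k,j}$. It has at most $2^jm_k$ draws.

**Step 2: Regret decomposition.** From now on, sums over $t$ run over the draws after initialization. Let $U_t$ be the largest index at draw $t$, and $U_{\rm fin}$ the largest index when the algorithm stops. Only the last draw can reach its index, and the index of a closed source is a reward in hand. Therefore
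$$M_\tau\ge U_{\rm fin}+\sum_t(X_t-U_t)_+ .$$
Let $*$ be an optimal source and $D=\sup_j(z^*-U_{*,j})_+$. Then $U_{\rm fin}\ge z^*-D$. If the expected expense is finite, conditioning on the past gives
$$R\le\sum_kc_km_k+\mathbb ED+\mathbb E\sum_t\big(c_{I_t}-\pi_{I_t}(U_t)\big).\tag{3}$$

**Step 3: Bound on the expense.** Call draw $t$ *safe* if $\pi_{I_t}(U_t)\ge c_{I_t}/2$. This is determined before the draw. By Lemma 2(c), a safe draw ends the search with conditional probability at least $c_{I_t}/(Ca)$. The search ends at most once, so
$$\mathbb E\sum_{t\text{ safe}}c_{I_t}\le Ca.\tag{4}$$
By Lemma 3(a) and $b\le\frac14$, an epoch with an unsafe draw has $\xi>\frac14$. Markov's inequality with $p=2/r$ gives
$$\mathbb E\sum_{t\text{ unsafe}}c_{I_t}\le\sum_kc_k\sum_j2^jm_k\min\Big(1,\frac{C\Lambda_k^{2/r}}{(2^jm_k)^2}\Big)\le C\sum_kc_k\Lambda_k^{1/r}.\tag{5}$$
In particular, the expected expense is finite. Steps 2 and 3 hold for any initial sample sizes and any rebates in $[0,\frac14]$.

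**Step 4: Upper bound.** Take $\varepsilon_0\le4^{-4}$. Since $m_k\ge\varepsilon n_k$, all rebates are at most $\varepsilon^{1/4}\le\frac14$. Since $\varepsilon n_k\ge1$, identity (1) bounds the first term of (3) by $2a\varepsilon$.

For epoch $(k,j)$, put $x=n_k/(2^jm_k)$. Then $b=\varepsilon\max(1,x)^{3/4}$ and $\|\xi\|_p\le C_p\varepsilon x^r$. With $p=4/r\ge8$,
$$\mathbb E[\xi\mathbf 1\{\xi>b\}]\le\frac{\mathbb E\xi^p}{b^{p-1}}\le C\varepsilon\min(x^4,x^{-1}).\tag{6}$$
As $j$ varies, $x$ runs through a geometric sequence. So (2) and (6), applied to the optimal source, give $\mathbb ED\le Ca\varepsilon$.

By (2), a draw contributes at most $c_k(b+\xi)$ to the last term of (3). An epoch has at most $n_k/x$ draws. There are three cases.

- If $x>1$, the expected contribution of the epoch is at most $c_k(n_k/x)(b+\mathbb E\xi)\le C\varepsilon c_kn_kx^{-1/4}$.
- If $x\le1$, then $b=\varepsilon$. By (6), the expected contribution on the event $\xi>\varepsilon$ is at most $C\varepsilon c_kn_kx^3$.
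- If $x\le1$ and $\xi\le\varepsilon$, each draw is safe and contributes at most $2\varepsilon c_k$.

The first two cases sum over $j$ to at most $C\varepsilon c_kn_k$, and then over $k$ to at most $Ca\varepsilon$ by (1). The third totals at most $Ca\varepsilon$ by (4). Hence $R\le Ca\varepsilon$.

**Step 5: Lower bound.** We need two laws that are hard to distinguish but have different reservation values.

**Lemma 4** (proved in Appendix C). *Let $a/c$ exceed a sufficiently large constant, and let the real number $n\in[1,a/c]$ satisfy $\Lambda n^{-r}\le1$. There are laws $P,P'$ satisfying Definition 2, with nominal expenses at most $a$ and reservation values $z,z'$, such that:*

- *(a) $\mathrm{KL}(P,P')\le1/n$ and $z'-z\ge a\Lambda n^{-r}/C$.*
- *(b) $P(X>z-a/C)\le Cc/a$. Under $P$, $c-\pi(x)\ge c\min(x-z,a)/(Ca)$ for $x\ge z$.*
- *(c) Both laws have densities, which are at least $c/(Ca^2)$ on $[z,\min(z',z+a/C)]$.*

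By (1), $\varepsilon^{-2}\le n_k\le a/c_k$. So for small $\varepsilon_0$, Lemma 4 applies to source $k$ with $n=n_k$. It gives pairs $(P_k,P_k')$ with $z_k'-z_k\ge3\Delta$, for a common $\Delta=a\varepsilon/C$.

Relabel the sources so that $c_1n_1$ is smallest. Then $\sum_{k\ge2}c_kn_k\ge a/2$. Shift each pair so that $z_1=\Delta$ and $z_k=0$ for $k\ge2$. Suppose that a policy has $R\le\alpha a\varepsilon$ on $(P_1,\dots,P_K)$, where $\alpha$ is a small constant chosen below.

By Lemmas 1 and 4(b), each draw from a source $k\ge2$ adds at least $c_k\varepsilon/C$ to the regret. Thus
$$\sum_{k\ge2}c_k\mathbb ET_k\le C\alpha a,\tag{7}$$
and some $k_0\ge2$ has $\mathbb ET_{k_0}\le C\alpha n_{k_0}$.

Let $x_0=\Delta-a/C$, with the constant of Lemma 4(b). A draw from source $k$ exceeds $x_0$ with probability at most $Cc_k/a$. Each of the following events therefore has probability at most $C\alpha$:

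- $M_\tau\le x_0$, by Lemma 1;
- some draw from a source $k\ge2$ exceeds $x_0$, by (7);
- one of the first $\lfloor\alpha a/c_1\rfloor$ draws from source 1 exceeds $x_0$, by a union bound.

If none of them occurs, then $c_1T_1>\alpha a$. So $\mathbb P(c_1T_1>\alpha a)\ge1-C\alpha$.

Now replace $P_{k_0}$ by $P'_{k_0}$. By the chain rule [15, Lemma 15.1], the divergence between the laws of the history up to any finite time is at most $\mathbb ET_{k_0}\,\mathrm{KL}(P_{k_0},P'_{k_0})\le C\alpha$. The event $c_1T_1>\alpha a$ is an increasing union of finite-time events. By Pinsker's inequality, its probability in the new instance is at least $1-C\sqrt\alpha$, which is at least $\frac12$ for small $\alpha$.

In the new instance $z^*\ge z_1+2\Delta$. By Lemmas 1 and 4(b), each draw from source 1 adds at least $c_1\varepsilon/C$ to the regret, so $R\ge\alpha a\varepsilon/C$. Both instances belong to $\mathcal P(a)$. This proves Theorem 1. ∎

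## A Proof of Lemma 2

We first record that, for $d>-1$ and $\gamma\in\Gamma$,
$$\int_0^{d+3}(1+\kappa v)e^{\gamma(v-d)}dv+(1+\kappa|d|)e^{g|d|/2}\le Cw(d_+).\tag{8}$$
For $v\le d$, bound $e^{\gamma(v-d)}$ by $e^{-\gamma_0(d-v)}$ and integrate in each of the three cases defining $w$. The range $v>d$ contributes at most $C(1+\kappa|d|)$. The bound on the second term is immediate.

(a) Apply Definition 2 at $s+i$ for $i=0,\dots,\lfloor t\rfloor$ and add. Use $\eta(s+i)\le\eta(s)$ and $e^{\gamma i}\le e\int_i^{i+1}e^{\gamma v}dv$.

(b) We have
$$\pi(Q(s))=e^{-s}\int_0^\infty\big(Q(s+t)-Q(s)\big)e^{-t}dt .$$
Apply (a). The main term is $\sigma e^{(\gamma-1)s}/(1-\gamma)=ce^{(1-\gamma)(L-s)}$. For the error, $\int_0^\infty h_\gamma(t+1)e^{-t}dt\le C$ because $\gamma_1<1$.

(c) By (b), $\pi(Q(v))\le c/4$ at $v=L_++C$. If $\pi(x)\ge c/2$, then $x<Q(v)$, so $P(X>x)\ge e^{-v}$. Also $e^{L_+}\le a/c$.

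(d) With the same $v$ we have $z<Q(v)$. By (a) and (8),
$$Q(v)-Q(0)\le C\sigma h_\gamma(v+1)\le C\sigma e^{\gamma L_+}w(L_+).$$
Finally, $\sigma e^{\gamma L_+}=(1-\gamma)ce^{(1-\gamma)L+\gamma L_+}\le2a$ and $w(L_+)\le\Lambda$. ∎

## B Proof of Lemma 3

Write the rewards as $Q(E_1),\dots,Q(E_n)$ with independent standard exponentials. Then $q_i=Q(S_i)$, where $S_i$ is the $\lceil ne^{-s-i}\rceil$-th largest of these exponentials. Let
$$\delta=\eta(s)+\max_{i\le2}|S_i-s-i| .$$
By Rényi's representation, the $j$-th largest exponential has the law of $\sum_{l=j}^nZ_l/l$, with $Z_l$ independent standard exponentials. Its mean is within $1/j$ of $\log(n/j)$. By the Marcinkiewicz–Zygmund inequality, its centered $L^p$ norm is at most $C_p(\sum_{l\ge j}l^{-2})^{1/2}\le C_pj^{-1/2}$. Since $ne^{-s}=n^{2\rho}$ and $\eta(s)\le n^{-\rho}$,
$$\|\delta\|_p\le C_pn^{-\rho}.\tag{9}$$

Let $\delta_0$ be a small constant. **If $\delta>\delta_0$**, set $\xi=2\Lambda>1$. Then (a) and (c) are vacuous, and (b) follows from $U\ge Q(0)$ and Lemma 2(d).

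Assume from now on that $\delta\le\delta_0$. Put
$$c'=ce^{-b},\qquad\sigma_0=\sigma e^{\gamma s},\qquad d=L+\frac b{1-\gamma}-s=\frac1{1-\gamma}\log\frac{\sigma_0e^{-s}}{(1-\gamma)c'} .$$
Lemma 2(a) gives $|q_i-Q(s)-\sigma_0h_\gamma(i)|\le C\sigma_0\delta$. Also $h_\gamma(2)-h_\gamma(1)=e^\gamma h_\gamma(1)$. For small $\delta_0$ it follows that $q_0<q_1<q_2$ and
$$|\hat\gamma-\gamma|\le C\kappa\delta,\qquad\Big|\log\frac{\hat\sigma}{\sigma_0}\Big|\le C\delta,\qquad|\hat d-d|\le C\delta(1+\kappa|d|)\le\frac{1+|d|}4.\tag{10}$$
Lemma 2(b) gives, for $v\ge0$,
$$\Big|\log\frac{\pi(Q(s+v))}{c'}-(1-\gamma)(d-v)\Big|\le C\delta,\qquad\pi(q_0)\le c'e^{(1-\gamma)d+C\delta}.\tag{11}$$

**If $d\le-1$**, then $\hat d<0$ by (10), so the source is closed. By (11), $\pi(U)=\pi(q_0)\le c'$. All claims hold with $\xi=0$.

**If $d>-1$**, write $t=d_+$, $\hat t=\hat d_+$, $W=w(t)$, and
$$G(v)=Q(s)+\sigma_0h_\gamma(v),\qquad A=\sigma_0e^{\gamma d}=(1-\gamma)c'e^{s+d}\le Ca .$$
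The derivative $G'(v)=Ae^{\gamma(v-d)}$ is within a constant factor of $A$ on $[d-1,d+2]$. Lemma 2(a) and (8) give
$$|Q(s+v)-G(v)|\le CAW\delta\qquad(0\le v\le d+2).\tag{12}$$

By (10), $\hat\sigma e^{\hat\gamma v}\ge G'(v)(1-C\delta(1+\kappa v))$. Integrating and using (8), we get $U\ge G(t\wedge\hat t)-CAW\delta$. On $[t\wedge\hat t,t]$ we have $G'\le CAe^{g|d|/4}$, by the last bound in (10). This interval has length at most $C\delta(1+\kappa|d|)$. So (8) yields
$$U\ge G(t)-CAW\delta.\tag{13}$$
By (11), $\pi(Q(s+t+C\delta))\le c'\le c$. Hence, by (12) and (13),
$$z\le Q(s+t+C\delta)\le G(t)+CAW\delta\le U+CAW\delta .$$
Set $\xi=C^\star W\delta$, where $C^\star$ is a large constant chosen last. The last display proves (b).

Now suppose that $\xi\le1$. By (8) and (10), $|\hat d-d|\le CW\delta\le1$. On $[0,d+1]$ we also have $\hat\sigma e^{\hat\gamma v}\le G'(v)(1+C\delta(1+\kappa v))$. Therefore
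$$U\le G(\hat t)+CAW\delta\le G(t)+CAW\delta.\tag{14}$$
Let $\zeta=C'W\delta$ for a large constant $C'$. We have $\zeta\le1$ if $C^\star\ge C'$. From (12)–(14) and the lower bound on $G'$,
$$U\le Q(s+t+\zeta),\qquad\text{and}\qquad U\ge Q(s+t-\zeta)\ \text{ if }t\ge\zeta .$$
If $t\ge\zeta$, the first part of (11) gives $\pi(U)\le c'e^{C\zeta}$. If $t<\zeta$, the same bound follows from $U\ge q_0$ and the second part. If the source is open, then $\hat d>0$, so $t\le d+\zeta$, and (11) gives $\pi(U)\ge c'e^{-C\zeta}$. This proves (a) for large $C^\star$.

For (c), let $b=0$. We have $L-s=d>-1$ and $\eta(s)\le\delta\le\xi$. If the source is closed, then $d\le|\hat d-d|\le1$.

**Moments.** In the last case, $W\le C\Lambda e^{-gs}$ because $d_+\le\log(a/c)-s+C$. Since $e^{-gs}n^{-\rho}=n^{-r}$, (9) gives $\|W\delta\|_p\le C_p\Lambda n^{-r}$. Applying (9) with exponent $pr/\rho$ gives $\mathbb P(\delta>\delta_0)\le C_pn^{-pr}$. Together these give $\|\xi\|_p\le C_p\Lambda n^{-r}$. ∎

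## C Proof of Lemma 4

Let $P$ be exactly generalized Pareto with shape $\gamma_0$, scaled so that $N=a/(2c)$. Then $z=Q(L)$ and $Q'(L)=(1-\gamma_0)a/2$. On $[L-1,L+1]$, $Q'$ is of order $a$ and $e^{-v}$ is of order $c/a$. This proves (b), since $c-\pi(x)=\int_z^xP(X>u)\,du$. It also proves (c) for $P$, whose density at $Q(v)$ is $e^{-v}/Q'(v)$.

Let $s=\log n/(2\beta+1)$ and $d=L-s$. Since $n\le a/c$ and $a/c$ is large, $d\ge\max(1,\rho\log(a/c))$. Hence $w(d)$ is within a constant factor of $\Lambda e^{-gs}$.

Let $\theta=\theta_0n^{-\rho}$ for a small constant $\theta_0$. Put $\varphi(t)=t$ if $\gamma_0\ge0$ and $\kappa=1$, and $\varphi\equiv1$ otherwise. Define $P'$ through its quantile function $Q_\theta$, which equals $Q$ on $[0,s]$ and satisfies
$$Q_\theta'(v)=Q'(v)e^{\theta\varphi(v-s)}\qquad(v>s).$$
Above $Q(s)$, this raises the shape by $\theta$ or multiplies the scale by $e^\theta$.

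**Membership.** Define $(\gamma',\sigma')$ by $\sigma'e^{\gamma'v}=Q'(v)e^{\theta\varphi(v-s)}$ for all $v$. For small $\theta_0$ we have $\gamma'\in\Gamma$ and $\theta\le\beta$. The relative difference between $Q_\theta'(v)$ and $\sigma'e^{\gamma'v}$ is zero for $v>s$. For $v<s$, which requires $\beta<\infty$, it is
$$|e^{-\theta\varphi(v-s)}-1|\le C\theta e^{\beta(s-v)}=C\theta_0\eta(v).$$
So $P'$ satisfies Definition 2 for small $\theta_0$. Let $L_\theta$ be its value of $L$. From the definition of $L$,
$$0\le L_\theta-L\le C\theta(1+\kappa d)\le C\theta w(d)\le C\theta_0\Lambda n^{-r}\le\log2 .$$
Its nominal expense is thus at most $a$.

**Separation.** The law $P'$ is exactly generalized Pareto above $Q(s)$, so $z'=Q_\theta(L_\theta)\ge Q_\theta(L)$. Hence
$$z'-z\ge\theta Q'(L)\int_0^d\varphi(t)e^{-\gamma_0(d-t)}dt\ge a\theta w(d)/C\ge a\Lambda n^{-r}/C .$$
The density of $P'$ decreases above $Q(s)$. At $z'$ it equals $e^{-2L_\theta}/((1-\gamma')c)\ge c/(2a^2)$. This completes (c).

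**Divergence.** We have $\mathrm{KL}(P,P')=e^{-s}\,\mathbb E[\psi_\theta(Y)-\psi_0(Y)]$. Here $Y=h_{\gamma_0}(E)$ is the normalized excess under $P$, and $\psi_\theta$ is the negative log-density of the normalized excess under $P'$.

For the change of scale, with $x=e^{-\theta}y$,
$$\partial_\theta\psi_\theta(y)=1-\frac{(1+\gamma_0)x}{1+\gamma_0x},\qquad\partial_\theta^2\psi_\theta(y)=\frac{(1+\gamma_0)x}{(1+\gamma_0x)^2}.$$
At $\theta=0$ and $y=Y$, the first derivative is $1-(1+\gamma_0)h_{-\gamma_0}(E)$, which has mean zero. For $\theta\ge0$, the second is at most $2Y$ if $\gamma_0\ge0$, and at most $e^{2gE}/g$ if $\gamma_0<0$. Both bounds are integrable, the latter because $g<\frac12$.

For the change of shape, with $\gamma=\gamma_0+\theta$,
$$\psi_\theta(y)=\log(1+\gamma y)+\int_0^y\frac{dx}{1+\gamma x}.$$
At $\theta=0$ and $y=Y$, the first derivative is $h_{-\gamma_0}(E)-\int_0^Eh_{-\gamma_0}(v)\,dv$, which has mean zero. For $\theta\ge0$, the second is at most
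$$2\int_0^Y\frac{x^2\,dx}{(1+\gamma_0x)^3}=2\int_0^Eh_{-\gamma_0}(v)^2\,dv\le E^3 .$$

In both cases Taylor's formula gives $\mathrm{KL}(P,P')\le Ce^{-s}\theta^2=C\theta_0^2/n\le1/n$. ∎

## D Proof of Theorem 2

Here $\varepsilon=\Lambda(c/a)^r$ and $r<\frac12$. We use
$$(c/a)^\rho\le\varepsilon\le C(c/a)^{(r-g)/2}.\tag{15}$$

**Upper bound.** The algorithm ends either with a draw $X_t\ge U_t$ or with a closed source. Since $c=\mathbb E(X-z)_+$,
$$R\le cm+\mathbb E\sum_t\ell(U_t)+\mathbb E\big[(z-U_{\rm fin})_+\mathbf 1\{\text{closed}\}\big],$$
where $\ell(u)=\mathbb E[(X-z)_+-(X-z)\mathbf 1\{X\ge u\}]$. We have $cm\le2a\varepsilon^2$ by (15). Also
$$\ell(u)\le|u-z|\,P(X\text{ lies between }u\text{ and }z),\qquad\ell(u)\le c+(z-u)_+ .$$
Let $\xi_0\le\frac12$ be a small constant, and write $n=2^jm$ for the sample size of an epoch.

*Epochs with $\xi>\xi_0$.* By Lemma 3(b), each draw and the closing term contribute at most $Ca\xi$. Since $\Lambda m^{-r}\le\varepsilon^{1-2r}$, the expected total for $p\ge2/r$ is at most
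$$C_p\,a\sum_jn(\Lambda n^{-r})^p\le C_p\,a\,m\,\varepsilon^{(1-2r)p}.$$
By (15), $m$ is at most polynomial in $1/\varepsilon$. A large constant $p$ therefore makes this at most $Ca\varepsilon^2$. The same sum bounds the expected number of draws in these epochs by $C$. All other draws are safe, so (4) gives $\mathbb E\tau\le Ca/c$.

*Closing with $\xi\le\xi_0$.* By convexity of $\pi$, Lemma 2(c) and Lemma 3(a, c),
$$(z-U)_+\le\frac{(\pi(U)-c)_+}{P(X>z)}\le Cce^{L_+}\le Cce^s=Cc\,\tau^{1-2\rho}.$$
By Jensen's inequality and (15), the expectation is at most $Ca(c/a)^{2\rho}\le Ca\varepsilon^2$.

*Open epochs with $\xi\le\xi_0$.* Here $|\log(\pi(U)/c)|\le\xi$. Convexity and Lemma 2(c) give $|U-z|\le C\xi ce^{L_+}$. If $X=Q(E)$ lies between $U$ and $z$, then $|\log(\pi(Q(E))/c)|\le\xi$. By Lemmas 2(b) and 3(c), for $v\ge\max(0,s-2)$,
$$\big|\log(\pi(Q(v))/c)-(1-\gamma)(L-v)\big|\le C\xi .$$
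Since $L>s-1$ and $\pi\circ Q$ is nonincreasing, this forces $|E-L|\le C\xi$ when $\xi_0$ is small. That event has probability at most $C\xi e^{-L}$. As $L>-1$, we conclude that $\ell(U)\le Cc\xi^2$.

The draws with $\xi\le\varepsilon$ thus contribute at most $Cc\varepsilon^2\,\mathbb E\tau\le Ca\varepsilon^2$. For the others, put $x=a/(cn)$, so that $\|\xi\|_p\le C_p\varepsilon x^r$. Using $p=2$ and $p=4/r$,
$$cn\,\mathbb E[\xi^2\mathbf 1\{\xi>\varepsilon\}]\le Ca\varepsilon^2\min(x^{2r-1},x^3).$$
This sums over the epochs to at most $Ca\varepsilon^2$.

**Lower bound.** Apply Lemma 4 with $n=a/c$, and let $f,f'$ be the two densities. For some $\Delta=a\varepsilon/C$ we have $z'\ge z+3\Delta$, and the interval $J=[z+\Delta,z+2\Delta]$ satisfies $\int_J\min(f,f')\ge\varepsilon c/(Ca)$.

Let $l=\lceil a/c\rceil$ and generate $2l$ rewards in advance. Let $\mathcal E$ be the event that one of the first $l$ lies in $J$ and the other $2l-1$ are at most $z$. We apply Lemma 1 on $\mathcal E$.

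- If $\tau\le2l$, then $M_\tau\le z'-\Delta$, which loses at least $\Delta$ under $P'$.
- If $\tau>2l$, then at least $l$ draws are made with $V_{t-1}\ge z+\Delta$. By Lemma 4(b), they lose at least $\Delta/C$ in total under $P$.

The sum of the two regrets is therefore at least
$$\frac\Delta C\int_{\mathcal E}\min(f^{\otimes2l},f'^{\otimes2l})\ge\frac\Delta C\cdot l\int_J\min(f,f')\cdot\frac12\Big(\int_{-\infty}^z\sqrt{ff'}\Big)^{4l-2}.$$
Here we used Le Cam's inequality [16], $\int\min(u,v)\ge\frac12(\int\sqrt{uv})^2$, which holds for sub-probability densities by Cauchy–Schwarz.

We have $\|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(P,P')\le c/a$ and $P(X>z)\le Cc/a$. The triangle inequality gives $P'(X>z)\le Cc/a$, and so $\int_{-\infty}^z\sqrt{ff'}\ge1-Cc/a$. Since $a/c$ is large, the last factor in the display is at least $1/C$. The sum of the regrets is thus at least $a\varepsilon^2/C$. ∎

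## E Proof of Corollary 1

The definition of $w$ gives, for $a'\ge a\ge a_0$,
$$(a/a')^{1/2}\varepsilon(a)\le\varepsilon(a')\le C(a/a')^{(r-g)/2}\varepsilon(a).\tag{16}$$
We may therefore assume that $\varepsilon(a')\le\varepsilon_0$ for all $a'\ge a_0$.

At stage $i=0,1,\dots$, the policy tests the guess $a_i=2^ia_0$. It draws $m_k$ fresh rewards from each source, with $m_k$ tuned for $a_i$ as in Theorem 1. This costs at most $2a_i\varepsilon(a_i)$. It computes $\hat L_k=s+\hat d$ with no rebate, and sets $\bar L_k=\log(a_i/c_k)$. If $\hat L_k\le\bar L_k-1$ for all $k$, it accepts the guess and runs RebateSearch afresh, tuned for $a_i$.

Call a stage *accurate* if
$$|\hat L_k-L_k|\le\tfrac12+\tfrac14|L_k-\bar L_k|\quad\text{for all }k .$$
An accurate stage accepts only if the instance is in $\mathcal P(a_i)$, and it always accepts if $a_i\ge e^2a$.

By (10), the inequality for source $k$ holds when $\delta(1+\kappa|\bar L_k-s|)$ is below a small constant. We have $s\le\bar L_k$ and $1+\kappa(\bar L_k-s)\le Cw(\bar L_k)e^{-gs}$. By (9), it therefore fails with probability at most
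$$C_p\big(w(\bar L_k)m_k^{-r}\big)^p\le C_p\,\varepsilon(a_i)^{p/2}.$$
Let $u=a/\min_kc_k$, so that $K\le u\le\varepsilon(a_0)^{-H}$. Take $p$ large in terms of $H$. By (16) and a union bound, stage $i$ is inaccurate with probability at most $C_Hu^{-2}4^{-i}$.

There are three contributions to the regret.

- The stages with $a_i\le2e^2a$, and a run after a valid acceptance at one of them, contribute at most $Ca\varepsilon(a)$ by (16) and Step 4.
- A later stage $i$ is reached with probability at most $C_H4^{-i}$. With its run, it contributes at most $Ca_i\varepsilon(a_i)\le C2^ia\varepsilon(a)$. These terms sum to at most $C_Ha\varepsilon(a)$.
- An invalid guess is accepted with probability at most $C_Hu^{-2}$. Apply (2)–(5) with the true $a$. The resulting run has expected expense at most $Ca$ and $\mathbb ED\le Ca\max_k\Lambda_k\le Cau$. The contribution is at most $C_Ha/u\le C_Ha\varepsilon(a)$. ∎

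## F Proof of Proposition 1

In instance $k$, source $k$ is uncapped and $z^*=a\log(a/c)=y+\frac a2\log K$. Call a reward of at least $y$ a *hit*. Every draw is a hit with probability $c\sqrt K/a$. By Lemma 1, a draw from a capped source loses its full price. Hence
$$R\ge\frac{a\log K}2\,\mathbb P(M_\tau\le y)+\frac a{\sqrt K}\,\mathbb E[\text{number of hits on capped sources}].$$

Couple the $K$ instances with a run in which all sources are capped, and let $S$ be the number of sources that ever hit in that run. The run on instance $k$ agrees with it until source $k$ first hits. If source $k$ never hits, then $M_\tau\le y$. If it is the $i$-th source to hit, there were at least $i-1$ hits on capped sources. The average regret over $k$ is therefore at least
$$\frac aK\,\mathbb E\Big[(K-S)\frac{\log K}2+\frac{S(S-1)}{2\sqrt K}\Big].$$
If $S\le K/2$, the first term gives at least $(a\log K)/4$. Otherwise $S\ge2$ and $S(S-1)/2\ge K^2/16$, so the second gives at least $a\sqrt K/16\ge(a\log K)/16$. ∎
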